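# Conjugate Duality for Criteria with Shared Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The conjugate duality of Thach and Thang characterizes the weakly efficient solutions of a vector-maximization problem whose criteria depend on disjoint blocks of variables. We ask which systems of nonnegative, upper semicontinuous, concave, positively homogeneous criteria on a proper cone admit this characterization for every compact convex normal feasible set with nonempty interior. On the nonnegative orthant, we prove that disjoint blocks are necessary. Up to linear isomorphism, no other proper cone has this property. On the Lorentz cone there can be at most two criteria, and the pairs are given by the $C^1$ solutions of the eikonal equation on hyperbolic space. On the cone of real positive semidefinite $n\times n$ matrices there can be at most $n$ criteria, and we find all systems with exactly $n$. They come from block Cholesky factorizations with blocks of order at most two.

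**Keywords** Quasiconjugate duality · Vector-optimization · Weakly efficient set · Semidefinite cone · Gram–Schmidt orthogonalization

**Mathematics Subject Classification (2020)** 90C29 · 90C46 · 90C22 · 52A20

## 1 Introduction

Thach's quasigradient duality [9, 10] associates with certain nonconvex problems a dual problem without a gap. For the maximization of an increasing function $f$ on $\mathbb R^n_+$, it rests on the quasiconjugate [11]

$$f^*(p)=\frac1{\sup\{f(x): p^Tx\le1,\ x\ge0\}}.$$

Thach and Thang [12] applied it to the simultaneous maximization of polyhedral concave homogeneous criteria $f_1,\dots,f_k$ over a set $X$, and Thang [13] removed the assumption of polyhedrality. The dual problem maximizes $f_1^*,\dots,f_k^*$ over the lower conjugate $P$ of $X$. By [13, Theorems 7–9], a point $\bar x\in X$ is weakly efficient if and only if

$$\sum_{i=1}^k f_i(\bar x)f_i^*(\bar p)=1\quad\text{for some }\bar p\in P.\tag{1}$$

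This test is the basis of the method proposed in [13] for optimization over the weakly efficient set.

In both papers the variables are divided into $k$ blocks, and each criterion depends on its own block. Yet the dual problem and the relation (1) make sense for any criteria, and on any cone. Call a system of criteria *admissible* if (1) characterizes weak efficiency for every feasible set. Can admissible criteria share variables, and if so, how?

For criteria and feasible sets as defined in Section 2, we obtain the following answers.

- On $\mathbb R^n_+$, a system is admissible if and only if no variable enters two criteria (Theorem 1). Every proper cone that is not linearly isomorphic to an orthant carries a nonseparable admissible pair (Corollary 1).
- On the Lorentz cone, $k\le2$. The admissible pairs come from the $C^1$ functions on hyperbolic space whose gradient has length one (Theorem 2).
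- On the real semidefinite cone $\mathbb S^n_+$, $k\le n$. The $n$ Cholesky pivots are admissible. Up to congruence and renumbering, every admissible system of $n$ criteria is obtained from them by replacing some disjoint pairs of consecutive pivots, each by a pair built from a planar convex set (Theorem 4).

The last statement is our main result. We deduce it from a characterization of the Gram–Schmidt process (Theorem 3), which describes when $n$ convex sets in $\mathbb R^n$ have mutually orthogonal shortest vectors for every inner product.

Several ingredients are known. Our preliminary test of admissibility is a form of Hall's description of nonjoint production by additive cost functions [4]. On the orthant, we play the inequality of van den Berg and Kesten [14] against that of Harris [2, 5]. The duality between leading and trailing minors is classical in the theory of symmetric cones [3].

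The closest classification that we know belongs to differential geometry. Berndt, Díaz-Ramos and Tamaru [1] determined the hyperpolar foliations of symmetric spaces of noncompact type whose leaves are orbits of a group of isometries. For $SL_n/SO_n$, their answer shows the same pattern of blocks of order at most two. Their proof works in the Lie algebra of the group. Our criteria are not assumed to have any symmetry or smoothness, and each block of order two carries an infinite-dimensional family of solutions.

Section 2 sets up the duality on a cone. Sections 3 and 4 treat the orthant and the Lorentz cone. Section 5 contains the geometric theorem, which is applied to the semidefinite cone in Section 6.

## 2 Conjugate Duality on a Cone

Let $K$ be a proper cone in a finite-dimensional real space, that is, a closed convex pointed cone with nonempty interior. Let $K^*$ be its dual with respect to a pairing $\langle p,x\rangle$. We write $x\le y$ if $y-x\in K$.

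A *criterion* is an upper semicontinuous concave function $f:K\to\mathbb R_+$ that is positively homogeneous of degree one and not identically zero. Such functions are also called antinorms [6]. A criterion is superadditive, hence increasing, and it is positive on $\operatorname{int}K$. It is determined by its values there, because $f(x)=\lim_{t\downarrow0}f(x+tz)$ for $z\in\operatorname{int}K$. The quasiconcave functions of [13, Section 4] are concave once normalized to degree one, as they are in that paper, so they are criteria on $\mathbb R^n_+$.

For $p\in K^*$ put $f^*(p)=1/\sup\{f(x):x\in K,\ \langle p,x\rangle\le1\}$, and let

$$F=\{x\in K:f(x)\ge1\},\qquad F^\natural=\{p\in K^*:f^*(p)\ge1\}.$$

The following facts are standard (cf. [6, 13]).

**Lemma 1** *The set $F^\natural$ consists of the linear majorants of $f$, and*

$$f^*(p)=\inf_{x\in F}\langle p,x\rangle,\qquad f(x)=\inf_{p\in F^\natural}\langle p,x\rangle.\tag{2}$$

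*Consequently $f^*$ is a criterion, $f^{**}=f$, and $f(x)f^*(p)\le\langle p,x\rangle$. For $x\in\operatorname{int}K$, the superdifferential $\partial f(x)$ is nonempty and equals $\{p\in F^\natural:\langle p,x\rangle=f(x)\}$.*

*Proof* Let $t>0$. By homogeneity, $f^*(p)\ge t$ means that $tf\le\langle p,\cdot\rangle$ on $K$, or equivalently that $\langle p,\cdot\rangle\ge t$ on $F$. This gives the first two assertions. The rest follows from the representation of a closed homogeneous concave function as the infimum of its linear majorants [7, Sections 13 and 23]. □

A *feasible set* is a compact convex set $X\subset K$ with nonempty interior that is normal, i.e., $0\le y\le x\in X$ implies $y\in X$. Its lower conjugate

$$P=\{p\in K^*:\langle p,x\rangle\le1\ \ \forall x\in X\}$$

is a feasible set in $K^*$. By the bipolar theorem for $X-K$, the lower conjugate of $P$ is $X$. Given criteria $f_1,\dots,f_k$, consider the problems

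$$f_i(x)\to\max,\quad i=1,\dots,k,\quad\text{s.t. }x\in X,\tag{3}$$

$$f_i^*(p)\to\max,\quad i=1,\dots,k,\quad\text{s.t. }p\in P.\tag{4}$$

A point $\bar x\in X$ is weakly efficient if no $x\in X$ satisfies $f_i(x)>f_i(\bar x)$ for all $i$. The system $(f_1,\dots,f_k)$ is *admissible* if, for every feasible set $X$, the weakly efficient points of (3) are exactly the points of $X$ satisfying (1). Write

$$\Phi(x,p)=\sum_{i=1}^kf_i(x)f_i^*(p).$$

**Proposition 1** *The following statements are equivalent.*

(i) *The system is admissible.*

(ii) *$\Phi(x,p)\le\langle p,x\rangle$ for all $x\in K$ and $p\in K^*$.*

(iii) *Every $x\in K$ has a decomposition*

$$x=x^1+\dots+x^k,\qquad x^i\in K,\quad f_i(x^i)=f_i(x).\tag{5}$$

(iv) *Every $x\in\operatorname{int}K$ has a decomposition (5).*

*Proof* (i)⇒(ii). Suppose that $\Phi(x,p)>\langle p,x\rangle$. Since $\Phi$ is increasing in both arguments, we may take $x$ and $p$ interior. After scaling, $\Phi(x,p)=1>\langle p,x\rangle$. For $X=\{y\in K:\langle p,y\rangle\le1\}$, the point $x$ satisfies (1). It is not weakly efficient, because $tx\in X$ for some $t>1$.

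(ii)⇒(i). By (ii), $\Phi\le1$ on $X\times P$, so (1) implies weak efficiency. Conversely, let $\bar x$ be weakly efficient. Separation in the space of outcomes gives a nonzero $v\in\mathbb R^k_+$ such that $\bar x$ maximizes $h=\sum v_if_i$ on $X$. We normalize $v$ so that $h(\bar x)=1$.

The convex set $\{h>1\}$ misses $X$ and is stable under addition of $K$. Separating these two sets gives $\bar p\in K^*$ with $\langle\bar p,\cdot\rangle\le1$ on $X$ and $\langle\bar p,\cdot\rangle\ge1$ on $\{h>1\}$. Then $\bar p\in P$ and $v_if_i\le h\le\langle\bar p,\cdot\rangle$. Hence $f_i^*(\bar p)\ge v_i$, so $\Phi(\bar x,\bar p)\ge1$, and (1) follows.

(ii)⇒(iii). Fix $x$, and let $S$ be the sum of $K$ and of the sets $f_i(x)F_i$ with $f_i(x)>0$. This convex set is closed, being a sum of closed subsets of a proper cone. By (2), $\inf_S\langle p,\cdot\rangle=\Phi(x,p)$ for $p\in K^*$, and the infimum is $-\infty$ for all other $p$. Thus (ii) implies $x\in S$. Adding the summand from $K$ to $x^1$, we obtain $x=\sum x^i$ with $f_i(x^i)\ge f_i(x)$. Equality holds by monotonicity.

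(iii)⇒(iv) is trivial.

(iv)⇒(ii). For interior $x$, add the inequalities $f_i(x^i)f_i^*(p)\le\langle p,x^i\rangle$. For arbitrary $x$, take $z\in\operatorname{int}K$ and let $t\downarrow0$ in $\Phi(x,p)\le\Phi(x+tz,p)\le\langle p,x+tz\rangle$. □

**Remark 1** Condition (ii) is symmetric, so the conjugates of an admissible system are admissible, and the same relation characterizes the weakly efficient points of (4). The weakly efficient set of (3) is then the union over $p\in P$ of the compact convex sets $\{x\in X:\Phi(x,p)\ge1\}$, which increase with $p$. This is the representation behind the monotonic reformulation in [13, Section 5].

## 3 Duality on the Nonnegative Orthant

A set $A\subset\mathbb R^n_+$ is conormal if $A+\mathbb R^n_+=A$. We use Harris's inequality [2, 5]: for a product probability measure $\mu$, any two conormal Borel sets satisfy $\mu(A\cap B)\ge\mu(A)\mu(B)$.

**Lemma 2** *Let $A,B\subset\mathbb R^n_+$ be nonempty closed conormal sets with $A\cap B\subset A+B$. Then, for each $l$, membership in at least one of them is independent of the $l$-th coordinate.*

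*Proof* Let $\mu$ be the product of $n$ standard exponential distributions. We first recall the proof of the inequality of van den Berg and Kesten [14],

$$\mu(A+B)\le\mu(A)\mu(B).\tag{6}$$

Let $\xi,\eta$ be independent vectors with law $\mu$. For $0\le m\le n$, let $\mathcal E_m$ be the closed event that some $a\in A$ and $b\in B$ satisfy

$$a_j\le\xi_j,\ \ b_j\le\eta_j\quad(j\le m),\qquad a_j+b_j\le\xi_j\quad(j>m).$$

For $m\ge1$, fix all coordinates except $\xi_m,\eta_m$. Let $D$ be the set of values $(a_m,b_m)$ taken by the pairs that satisfy the constraints with $j\ne m$. The conditional probability of $\mathcal E_{m-1}$ is $\sup\{e^{-s-t}:(s,t)\in D\}$, with $\sup\emptyset=0$. That of $\mathcal E_m$ is at least $e^{-s}e^{-t}$ for every $(s,t)\in D$. Hence $\Pr(\mathcal E_0)\le\dots\le\Pr(\mathcal E_n)$, which gives (6).

Now let $A_t,B_t\subset\mathbb R^{n-1}_+$ be the sections at $x_l=t$, and let $\alpha(t),\beta(t)$ be their exponential measures. Both functions are nondecreasing. By (6), the hypothesis, and Harris's inequality for the sections,

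$$\mu(A)\mu(B)\ge\mu(A\cap B)\ge\int_0^\infty\alpha(t)\beta(t)e^{-t}\,dt.$$

It follows that

$$\int_0^\infty\!\!\int_0^\infty(\alpha(s)-\alpha(t))(\beta(s)-\beta(t))e^{-s-t}\,ds\,dt\le0.$$

The integrand is nonnegative. If neither function were constant on $(0,\infty)$, it would be positive for all small $s$ and large $t$. So one of them, say $\alpha$, is constant there.

Let $0<s<t$. If $y\in A_t\setminus A_s$, then a small cube $y+[0,\varepsilon]^{n-1}$ lies in $A_t\setminus A_s$, and $\alpha(t)>\alpha(s)$. Therefore $A_s=A_t$. Since $A$ is closed, also $A_0=A_t$. □

**Theorem 1** *A system of criteria on $\mathbb R^n_+$ is admissible if and only if each variable enters at most one criterion.*

*Proof* If the criteria depend on disjoint blocks, the decomposition of $x$ into blocks gives (5). Conversely, let the system be admissible and let $i\ne j$. For $x\in F_i\cap F_j$, (5) gives $x^i\in F_i$ and $x-x^i\in F_j$. By Lemma 2, for each $l$ one of $F_i,F_j$ is independent of $x_l$. By homogeneity, so is the corresponding criterion. □

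Thus the block structure assumed in [12, 13] cannot be weakened. On a general cone, call a system *separable* if $K$ is a direct sum $K_1\oplus\dots\oplus K_k$ and each $f_i$ depends only on the component in $K_i$.

**Corollary 1** *All admissible systems on a proper cone $K$ are separable if and only if $K$ is linearly isomorphic to an orthant.*

*Proof* One direction is Theorem 1. For the other, write $K$ as a direct sum of indecomposable cones. If $K$ is not isomorphic to an orthant, some summand $L$ has dimension at least two. Choose a nonzero relative boundary point $e$ of $L$, and choose $q\in K^*$ vanishing at $e$ but not on all of $L$. The criteria

$$f_1(x)=\max\{t:x-te\in K\},\qquad f_2(x)=\langle q,x\rangle$$

satisfy (5) with $x^1=f_1(x)e$.

Suppose that $K=K_1\oplus K_2$. Since $L$ is a face of $K$, we have $L=(L\cap K_1)\oplus(L\cap K_2)$. So $L$ lies in $K_1$ or in $K_2$. Separability would force one of $f_1,f_2$ to vanish on $L$, and neither does. □

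## 4 Duality on the Lorentz Cone

Let $\mathbb L=\{x=(x_0,\hat x)\in\mathbb R\times\mathbb R^m:x_0\ge\|\hat x\|\}$, where $m\ge2$. This cone is its own dual for the pairing $[p,x]=p_0x_0-\hat p^T\hat x$. The set $\mathbb H=\{x\in\mathbb L:[x,x]=1\}$ is hyperbolic space, with distance given by $\cosh d(x,y)=[x,y]$. A criterion is determined by its restriction to $\mathbb H$.

**Theorem 2** *An admissible system on $\mathbb L$ has at most two criteria. The restrictions to $\mathbb H$ of the admissible pairs are exactly the pairs*

$$f_1=e^{\varphi},\qquad f_2=ce^{-\varphi},$$

*where $c>0$ and $\varphi\in C^1(\mathbb H)$ satisfies $\|\nabla\varphi\|=1$ everywhere.*

*Proof* Let the system be admissible. Fix $x\in\mathbb H$ and choose Lorentz coordinates in which $x=(1,0)$. For $p\in\partial f_i(x)$ and $y\in\partial f_i^*(x)$, Lemma 1 gives

$$1\le[p,y]\le2p_0y_0=2f_i(x)f_i^*(x).$$

Since $\Phi(x,x)\le1$, we get $k\le2$. If $k=2$, equality holds throughout, so $\hat p/p_0=-\hat y/y_0$ is a unit vector. Keeping $y$ fixed, we see that $\partial f_i(x)$ consists of one point $p^i=f_i(x)(1,\nu_i)$ with $\|\nu_i\|=1$. Hence $f_i$ is $C^1$ on $\operatorname{int}\mathbb L$ [7, Theorems 25.1 and 25.5]. The gradient of $\log f_i$ on $\mathbb H$ at $x$ is $(0,-\nu_i)$.

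In the decomposition (5), $[p^i,x^i]\ge f_i(x^i)=[p^i,x]$. Thus $[p^1,x^2]=[p^2,x^1]=0$, so $x^2$ is a multiple of $(1,\nu_1)$ and $x^1$ is a multiple of $(1,\nu_2)$. Their sum is $(1,0)$, whence $\nu_1=-\nu_2$. Therefore $f_1f_2$ is constant on $\mathbb H$.

Conversely, let $\varphi$ be as stated. It is 1-Lipschitz. By Peano's theorem and completeness, an integral curve $\gamma:\mathbb R\to\mathbb H$ of $\nabla\varphi$ passes through each point $x=\gamma(0)$. It has unit speed and $\varphi(\gamma(s))=\varphi(x)+s$, so it is a geodesic. Hence

$$\gamma(s)=e^sx^1+e^{-s}x^2,\qquad x^1,x^2\in\partial\mathbb L,\quad[x^1,x^2]=\tfrac12.$$

For $y\in\mathbb H$,

$$e^{\varphi(y)}\le e^{\varphi(x)-s+d(y,\gamma(-s))}\le2e^{\varphi(x)-s}[y,\gamma(-s)].$$

Letting $s\to\infty$ gives $e^{\varphi(y)}\le2e^{\varphi(x)}[y,x^2]$, with equality at $y=x$. The infimum over $x$ of these linear functions of $y$ is a criterion $f_1$ that extends $e^\varphi$.

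Since $f_1(e^{-s}\gamma(s))=f_1(x)$ for all $s$, upper semicontinuity and monotonicity give $f_1(x^1)=f_1(x)$. The same argument for $-\varphi$ gives a criterion $f_2$ extending $ce^{-\varphi}$, with $f_2(x^2)=f_2(x)$. Proposition 1(iv) completes the proof. □

**Example 1** The signed distance $\varphi=\operatorname{arsinh}x_1$ to a hyperplane of $\mathbb H$ gives the admissible pair

$$f_{1,2}(x)=\sqrt{x_0^2-x_2^2-\dots-x_m^2}\ \pm x_1.$$

## 5 Orthogonal Systems of Convex Sets

As in [8], a *pseudo-cone* in a finite-dimensional real space is a nonempty closed convex set $C$ with $0\notin C$ and $tC\subset C$ for $t\ge1$. For an inner product $x=x(\cdot,\cdot)$, let $a_C(x)$ be the shortest vector of $C$. Put

$$\delta_C(x)=x(a_C(x),a_C(x)),\qquad b_C(x)=\frac{x(a_C(x),\cdot)}{\delta_C(x)}.$$

The linear functional $b_C(x)$ satisfies

$$\langle b_C(x),a_C(x)\rangle=1,\qquad\langle b_C(x),c\rangle\ge1\quad\forall c\in C.\tag{7}$$

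**Lemma 3** *Let $C$ be a pseudo-cone.*

(a) *The map $a_C$ is continuous, and $\delta_C$ has the derivative $h\mapsto h(a_C(x),a_C(x))$ at $x$.*

(b) *Let $c\in C$, and let $d$ be a linear functional with $\langle d,c\rangle=1$ and $d\ge1$ on $C$. If $c$ is $x$-orthogonal to $\ker d$, then $a_C(x)=c$ and $b_C(x)=d$.*

(c) *$C=\{z:\langle b_C(x),z\rangle\ge1\text{ for all }x\}$.*

(d) *The vectors $a_C(x)$ span the same subspace as $C$.*

*Proof* (a) If $x_m\to x$, the vectors $a_C(x_m)$ are bounded, and each limit point is a shortest vector for $x$. Uniqueness gives continuity. With $a=a_C(x)$ and $a'=a_C(x+h)$, the derivative follows from

$$h(a',a')\le\delta_C(x+h)-\delta_C(x)\le h(a,a).$$

(b) Every point of $C$ has the form $tc+w$ with $t\ge1$ and $w\in\ker d$.

(c) If $z\notin C$, the segment $[0,z]$ misses $C$. In any inner product, take a closest pair $z'\in[0,z]$, $c\in C$. The functional dual to $c-z'$ is minimized on $C$ at $c$, and it is strictly smaller on $[0,z]$ than at $c$. A positive multiple $d$ of it satisfies $\langle d,c\rangle=1>\langle d,z\rangle$. By (b), $d=b_C(x)$ for some $x$. The other inclusion is (7).

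(d) Suppose that a linear hyperplane $H$ contains all the $a_C(x)$ but misses some $c\in C$. Fix an inner product on $H$. Extend it so that $c$ is orthogonal to $H$ and shorter than every vector of $C\cap H$. For this extension the shortest vector of $C$ is outside $H$, a contradiction. □

Pseudo-cones $C_1,\dots,C_n$ in an $n$-dimensional space form an *orthogonal system* if, for every inner product, their shortest vectors are pairwise orthogonal. The Gram–Schmidt process applied to a basis $e_1,\dots,e_n$ corresponds to

$$C_i=W_i+[1,\infty)e_i,\qquad W_i=\operatorname{span}(e_1,\dots,e_{i-1}).\tag{8}$$

In a plane there are many more examples. Fix a basis, so that determinants are defined, and associate with a pseudo-cone $D$ the set

$$D'=\{z:\det(c,z)\ge1\ \ \forall c\in D\}.$$

This is the upper conjugate of $D$ turned through a right angle.

**Lemma 4** *The pair $(D,D')$ is an orthogonal system, and $\delta_D(x)\delta_{D'}(x)=\det x$. Conversely, if $(D,\tilde D)$ is an orthogonal system and $\det(a_D(x),a_{\tilde D}(x))=1$ for one $x$, then $\tilde D=D'$.*

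*Proof* Let $a=a_D(x)$, and define $a'$ by $\det(\cdot,a')=b_D(x)$. By (7), $a'\in D'$, so $D'$ is a pseudo-cone. Moreover $x(a,a')=0$ and $\det(a,a')=1$. Every point of $D'$ has the form $sa+ta'$ with $t\ge1$, so $a'=a_{D'}(x)$. The Gram determinant of $a,a'$ gives the product formula.

For the converse, Lemma 3(a) and orthogonality show that the derivative of $\log(\delta_D\delta_{\tilde D})$ is $h\mapsto\operatorname{tr}(x^{-1}h)$. This is also the derivative of $\log\det x$. Hence

$$\det(a_D(x),a_{\tilde D}(x))^2=\delta_D(x)\delta_{\tilde D}(x)/\det x$$

is constant. By continuity, $\det(a_D(x),a_{\tilde D}(x))=1$ for all $x$. Thus $a_{\tilde D}=a_{D'}$, and Lemma 3(c) gives $\tilde D=D'$. □

These two constructions account for all orthogonal systems.

**Theorem 3** *Pseudo-cones $C_1,\dots,C_n\subset\mathbb R^n$ form an orthogonal system if and only if, after renumbering, there are a basis $e_1,\dots,e_n$ and a partition of $\{1,\dots,n\}$ into blocks $\{i\}$ and $\{i,i+1\}$ with the following properties. For a block $\{i\}$, the set $C_i$ is given by (8). For a block $\{i,i+1\}$,*

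$$C_i=W_i+D,\qquad C_{i+1}=W_i+D',\tag{9}$$

*where $D$ is a pseudo-cone in the plane with basis $e_i,e_{i+1}$.*

The proof requires three more lemmas. In them, $C_1,\dots,C_n$ is an orthogonal system, and we write $a_i=a_{C_i}$, $b_i=b_{C_i}$ and $U_i=\operatorname{span}C_i$. For each $x$, the vectors $a_i(x)$ form a basis, with dual basis $b_i(x)$. Define the projections

$$\pi_i(x)z=z-\langle b_i(x),z\rangle a_i(x).$$

**Lemma 5** *If $i\ne j$, then $\pi_i(x)C_j\subset C_j$ for every $x$.*

*Proof* Let $H=\ker b_i(x)$ and $D=C_j\cap H$. Since $a_j(x)\in D$, this is a pseudo-cone in $H$. Extend an arbitrary inner product $y$ on $H$ to an inner product $x'$ for which $a_i(x)$ is orthogonal to $H$. By Lemma 3(b), $a_i(x')=a_i(x)$. Orthogonality then shows that $a_j(x')\in H$ and that $b_j(x')$ vanishes at $a_i(x)$. Hence $a_D(y)=a_j(x')$, and for $c\in C_j$,

$$\langle b_D(y),\pi_i(x)c\rangle=\langle b_j(x'),c\rangle\ge1.$$

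As $y$ is arbitrary, Lemma 3(c) gives $\pi_i(x)c\in D$. □

For $i\ne j$, let $E_{ij}(x)$ be the plane spanned by $a_i(x)$ and $a_j(x)$. Let $\Omega_{ij}(x)$ be the set of inner products whose Gram matrix in the basis $a_1(x),\dots,a_n(x)$ has no nonzero off-diagonal entries except possibly at $(i,j)$ and $(j,i)$.

For $x'\in\Omega_{ij}(x)$, Lemma 3(b) gives $a_l(x')=a_l(x)$ whenever $l\ne i,j$. Consequently $E_{ij}(x')=E_{ij}(x)$ and $\Omega_{ij}(x')=\Omega_{ij}(x)$. We also have

$$\operatorname{span}\{a_i(x'):x'\in\Omega_{ij}(x)\}=U_i\cap E_{ij}(x).\tag{10}$$

Indeed, $x'$ restricts to an arbitrary inner product on the plane. So, by Lemma 3(d), the left side is the span of $C_i\cap E_{ij}(x)$. The product of the $\pi_l(x)$ with $l\ne i,j$ is a projection onto $E_{ij}(x)$, and by Lemma 5 it maps $C_i$ into $C_i\cap E_{ij}(x)$. This gives (10).

**Lemma 6** *For every $x$, the space $U_i$ is spanned by the vectors $a_j(x)$ with $U_j\subset U_i$. The spaces $U_1,\dots,U_n$ are totally ordered by inclusion.*

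*Proof* The space $U_i$ is invariant under every $\pi_j(x)$. For $j\ne i$ this follows from Lemma 5, and for $j=i$ from $a_i(x)\in U_i$. Hence $U_i$ is spanned by a subset of the basis $a_1(x),\dots,a_n(x)$.

For each index set $S$ with $|S|=\dim U_i$, consider the set of $x$ such that $a_j(x)\in U_i$ for all $j\in S$. These finitely many sets are closed and disjoint, and they cover the connected space of inner products. So one $S$ works for all $x$. By Lemma 3(d), $S=\{j:U_j\subset U_i\}$.

Suppose that $U_i$ and $U_j$ are incomparable. By (10), for every $x'\in\Omega_{ij}(x)$ the vectors $a_i(x')$ and $a_j(x')$ are parallel to $a_i(x)$ and $a_j(x)$ respectively. This contradicts orthogonality when $x'(a_i(x),a_j(x))\ne0$. □

**Lemma 7** *No three of the spaces $U_i$ coincide.*

*Proof* Call $x'\in\Omega_{ij}(x)$ *transversal* to $x$ if $a_i(x')\nparallel a_i(x)$ and $a_j(x')\nparallel a_j(x)$. Let $G_{ij}$ be the set of $x$ for which such an $x'$ exists. This set is open: when $x$ moves, keep the Gram matrix of $x'$ in the basis $a_1(x),\dots,a_n(x)$ fixed, and use continuity.

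We claim that $G_{ij}$ is dense if $U_i=U_j$. Let $x\notin G_{ij}$. By (10), there are $y,z\in\Omega_{ij}(x)$ with $a_i(y)\nparallel a_i(x)$ and $a_j(z)\nparallel a_j(x)$. Neither is transversal to $x$, so $a_j(y)\parallel a_j(x)$ and $a_i(z)\parallel a_i(x)$.

Take $x'\in\Omega_{ij}(x)$ arbitrarily close to $x$ with $x'(a_i(x),a_j(x))\ne0$. In passing from $x$ to $x'$, exactly one of the two directions changes. If it is the direction of $a_i$, then $z$ is transversal to $x'$. Otherwise $y$ is. So $x'\in G_{ij}$, which proves the claim.

Next, let $x'$ be transversal to $x$, and mark the vectors and functionals belonging to $x'$ by a prime. Since $a_i'\in E_{ij}(x)$,

$$1=\langle b_i',a_i'\rangle=\langle b_i',a_i\rangle\langle b_i,a_i'\rangle+\langle b_i',a_j\rangle\langle b_j,a_i'\rangle.$$

The first product is at least $1$ by (7). The second is nonzero by transversality. Therefore

$$\langle b_i',a_j\rangle\langle b_j,a_i'\rangle<0.\tag{11}$$

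Now suppose that $U_1=U_2=U_3$. The open dense sets $G_{12}$ and $G_{32}$ have a common point $x$. Choose $x'\in\Omega_{12}(x)$ and $x''\in\Omega_{32}(x)$ transversal to it. By (11), the numbers

$$\sigma=-\langle b_1',a_2\rangle\langle b_2,a_1'\rangle,\qquad\tau=-\langle b_3'',a_2\rangle\langle b_2,a_3''\rangle$$

are positive. The map $T=\pi_1(x)\pi_1(x')$ sends $C_3$ into itself by Lemma 5. It fixes $a_3=a_3'$, and

$$Ta_2=a_2-\langle b_1',a_2\rangle\,\pi_1(x)a_1'=(1+\sigma)a_2.$$

Since $a_3''$ lies in the span of $a_2$ and $a_3$, we get $Ta_3''=a_3''+\sigma\langle b_2,a_3''\rangle a_2$. Hence

$$\langle b_3'',Ta_3''\rangle=1-\sigma\tau<1.$$

This contradicts (7), because $Ta_3''\in C_3$. □

*Proof of Theorem 3* Suppose that the sets have the stated form. For a block starting at $i$, the shortest vectors are orthogonal to $W_i$, and $W_i$ contains all the earlier sets. For a block of order two, project its plane orthogonally onto the complement of $W_i$ and pull back the inner product. The shortest vectors of the sets (9) are the images of those of $D$ and $D'$. They are orthogonal by Lemma 4.

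Conversely, take an orthogonal system. By Lemma 6 we may number it so that $U_1\subset\dots\subset U_n$. Group together the indices with the same $U_i$. By Lemma 7, each block has at most two elements. Fix an inner product $x^0$ and put $e_l=a_l(x^0)$.

Let $J$ be a block starting at $i$, and let $j\in J$. By Lemma 6, $W_i$ is spanned by $a_1(x),\dots,a_{i-1}(x)$ for every $x$. So all the functionals $b_j(x)$ vanish on $W_i$, and Lemma 3(c) gives $C_j+W_i=C_j$. Since $U_j=W_i\oplus\operatorname{span}\{e_l:l\in J\}$, we obtain

$$C_j=W_i+D_j,\qquad D_j=C_j\cap\operatorname{span}\{e_l:l\in J\}.$$

If $J=\{i\}$, then $D_i=[1,\infty)e_i$. If $J=\{i,i+1\}$, the inner products in $\Omega_{i,i+1}(x^0)$ show that $(D_i,D_{i+1})$ is an orthogonal system in its plane. Its shortest vectors for $x^0$ are $e_i$ and $e_{i+1}$, so $D_{i+1}=D_i'$ by Lemma 4. □

## 6 Duality on the Semidefinite Cone

Let $K=K^*=\mathbb S^n_+$ be the cone of real symmetric positive semidefinite matrices, with $\langle p,x\rangle=\operatorname{tr}(px)$. We identify positive definite matrices with inner products, and linear functionals on $\mathbb R^n$ with vectors.

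Let $J$ be an interval of indices starting at $i$, and let $I=\{1,\dots,i-1\}$. The *pivot* of a positive definite matrix $x$ at $J$ is

$$x^{[J]}=x_{JJ}-x_{JI}x_{II}^{-1}x_{IJ}.$$

It represents the quadratic form $z\mapsto\min_{w\in W_i}(z+w)^Tx(z+w)$ on $\mathbb R^J$, where $W_i$ is formed from the standard basis.

**Theorem 4** *An admissible system on $\mathbb S^n_+$ has at most $n$ criteria. Up to renumbering and a substitution $x\mapsto g^Txg$ with $g$ invertible, the admissible systems of $n$ criteria are exactly the following. Partition $\{1,\dots,n\}$ into blocks $\{i\}$ and $\{i,i+1\}$, and choose a pseudo-cone $D_J\subset\mathbb R^2$ for each block $J$ of order two. For positive definite $x$, put*

$$f_i(x)=x^{[J]}\qquad\text{if }J=\{i\},\tag{12}$$

$$f_i(x)=\min_{c\in D_J}c^Tx^{[J]}c,\qquad f_{i+1}(x)=\frac{\det x^{[J]}}{f_i(x)}\qquad\text{if }J=\{i,i+1\}.\tag{13}$$

*Every admissible system of $n$ criteria satisfies $f_i^*(p)=1/f_i(p^{-1})$ for positive definite $p$.*

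*Proof* By Theorem 3, Lemma 4 and the description of the pivots, the listed systems are exactly the systems $(\delta_{C_1},\dots,\delta_{C_n})$ with $C_1,\dots,C_n$ orthogonal.

Take an orthogonal system. The functions $f_i(x)=\inf_{c\in C_i}c^Txc$ are criteria on $\mathbb S^n_+$ that extend $\delta_{C_i}$. For positive definite $x$, evaluation on the basis $a_1(x),\dots,a_n(x)$ shows that

$$x=\sum_{i=1}^nf_i(x)\,b_i(x)b_i(x)^T.$$

By (7), $f_i(b_i(x)b_i(x)^T)=1$. So this is a decomposition (5), and the system is admissible.

Conversely, let $f_1,\dots,f_k$ be admissible and let $x$ be positive definite. Take $p\in\partial f_i(x)$ and $y\in\partial f_i^*(x^{-1})$, and put

$$R=x^{1/2}px^{1/2},\qquad S=x^{-1/2}yx^{-1/2}.$$

Since $p\in F_i^\natural$ and $y\in F_i$,

$$1\le\operatorname{tr}(RS)\le\lambda_{\max}(R)\operatorname{tr}S\le\operatorname{tr}R\,\operatorname{tr}S=f_i(x)f_i^*(x^{-1}).\tag{14}$$

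On the other hand, $\Phi(x,x^{-1})\le n$ by Proposition 1. Hence $k\le n$.

Let $k=n$. Then equality holds throughout (14), for every $i$ and every choice of $p$ and $y$. This proves the formula for $f_i^*$. It also shows that $R$ has rank one and that $S=R/f_i(x)^2$. Keeping $y$ fixed, we see that $p$ is unique. Thus

$$p=a_i(x)a_i(x)^T,\qquad y=b_i(x)b_i(x)^T,\qquad b_i(x)=\frac{xa_i(x)}{f_i(x)},$$

where the vector $a_i(x)$ is determined up to sign and $a_i(x)^Txa_i(x)=f_i(x)$.

The gradient of a differentiable concave function is continuous. The map $a\mapsto aa^T$, $a\ne0$, is a two-sheeted covering, and the positive definite matrices form a convex set. We can therefore choose $a_i(x)$ continuous in $x$.

For any positive definite $x,x'$, we have $a_i(x)a_i(x)^T\in F_i^\natural$ and $b_i(x')b_i(x')^T\in F_i$. Hence $(b_i(x')^Ta_i(x))^2\ge1$. The scalar product equals $1$ when $x'=x$, so by continuity it is always at least $1$. It follows that

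$$C_i=\{c:b_i(x')^Tc\ge1\text{ for all positive definite }x'\}$$

is a pseudo-cone containing every $a_i(x)$. By Lemma 3(b), $a_i(x)$ is its shortest vector for $x$. Thus $f_i=\delta_{C_i}$ on positive definite matrices.

It remains to prove orthogonality. Decompose $x$ as in (5), and write $a_i=a_i(x)$. Then

$$a_i^Tx^ia_i\ge f_i(x^i)=f_i(x)=a_i^Txa_i,$$

so $x^la_i=0$ for $l\ne i$. For $i\ne j$, every term of $a_i^Txa_j=\sum_la_i^Tx^la_j$ therefore vanishes. □

**Example 2** Let $\Delta_i(x)$ be the leading principal minor of order $i$, and let $M_i(p)$ be the principal minor on the indices $i,\dots,n$, with $\Delta_0=M_{n+1}=1$. Take $A_1,\dots,A_m\in\mathbb S^n_+$ with positive definite sum, and consider the problem

$$\frac{\Delta_i(x)}{\Delta_{i-1}(x)}\to\max,\quad i=1,\dots,n,\qquad\text{s.t. }x\succeq0,\ \ \operatorname{tr}(A_lx)\le1,\ \ l=1,\dots,m.$$

If $x$ is the covariance matrix of a Gaussian vector, these criteria are its successive conditional variances. By Theorem 4 and Jacobi's identity for complementary minors, the dual problem is

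$$\frac{M_i(p)}{M_{i+1}(p)}\to\max,\quad i=1,\dots,n,\qquad\text{s.t. }0\preceq p\preceq A\ \text{ for some }A\in\operatorname{conv}\{A_1,\dots,A_m\}.$$

The ratios are extended to singular matrices as in Section 2. The entry $x_{11}$ enters all $n$ primal criteria, and yet (1) characterizes the weakly efficient solutions of both problems.

## 7 Conclusions

In [12, 13], disjoint blocks of variables were shown to be sufficient for the relation (1) to characterize weak efficiency. For concave homogeneous criteria, and with the characterization required for every feasible set, we have shown that they are necessary exactly when the cone is an orthant. We have described all admissible systems on the Lorentz cone, and all admissible systems of the largest possible size on the real semidefinite cone. We have not classified the systems on $\mathbb S^n_+$ with $2\le k<n$ criteria, nor those on cones of complex or quaternionic Hermitian matrices.
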